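# How Far an Extended Lagrangian Attracts: A Sharp Radius under Finite Smoothness

Claude

*Autonomous unpublished manuscript*

## I. Introduction

In concave programming, an optimal multiplier yields a Lagrangian all of whose local maximizers are global. For nonconcave programs, Gould and Howe [1] showed that a suitable extension of the Lagrangian at least has a local maximum at the solution. Here we determine how large a ball around that solution is guaranteed to contain no other local maximizer. We also show that steepest ascent reaches the solution from every point of this ball.

The program under study is

$$\text{(P):}\qquad \text{maximize } f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m,$$

where $f$ and the $g_i$ are of class $C^r$ on $R^n$, with $r\ge2$ an integer. Put $L(x,\lambda)=f(x)-\sum_i\lambda_ig_i(x)$. Let $x^*$ and $\lambda^*\ge0$ form a Kuhn-Tucker pair:

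$$D_1:\ \nabla L(x^*,\lambda^*)=0,\qquad D_2:\ g(x^*)\le0,\qquad D_3:\ \langle\lambda^*,g(x^*)\rangle=0 .$$

Write $I=\{i:g_i(x^*)=0\}$ and $B=\{i:\lambda_i^*>0\}$.

A *kernel* is a convex, nondecreasing $C^1$ function $\varphi:R\to R$ with $\varphi(0)=0$ and $\varphi'(s)=1+s+o(s)$ as $s\to0$. Each kernel gives an extended Lagrangian

$$P(x,k)=f(x)-\sum_{i\in B}\frac{\lambda_i^*}{k}\,\varphi(kg_i(x)),\qquad k>0. \tag{1.1}$$

Theorem 1 of [1] treats $\varphi(s)=e^s-1$ under the condition

$$D_4:\quad z^T\nabla^2L(x^*,\lambda^*)z<0\ \text{ for all } z\ne0 \text{ orthogonal to every }\nabla g_i(x^*),\ i\in B.$$

It concludes that $\nabla^2P(x^*,k)$ is negative definite for $k$ above a threshold, so that $x^*$ is an isolated local maximizer. The threshold is unknown in advance, and one would like to take $k$ very large. How close to $x^*$ must a search then begin? Two obstacles stand in the way of an answer.

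(1) The Hessian gives little information. It can cease to be negative definite at a distance of order $1/k$ from $x^*$ (Section III).

(2) Without a strong constraint qualification, $P(\cdot,k)$ can have other local maximizers which approach $x^*$ as $k$ grows.

Later work has extended [1] in several directions. Saddle point theorems for large classes of Lagrangians appear in [2], [3] and [4]. Analyses uniform in $k$ are given in [5] and [6], for linearly independent active gradients. For the classical augmented Lagrangian, second order sufficiency alone gives quadratic growth on a fixed ball [7], [8]. This is a comparison of values, and it does not exclude lower local maxima in the ball. Rockafellar [9] characterizes local concavity, on a neighborhood that may depend on $k$. For the program itself, Robinson [10] showed that second order sufficiency need not isolate a solution. Anitescu [11] showed that quadratic growth does isolate it under the Mangasarian-Fromovitz condition. We know of no earlier sharp estimate of the radius in question.

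It will be shown that, under $D_1$ through $D_4$ and with no constraint qualification, the answer is governed by the quantity

$$\rho^{\,r-2}\,\varphi'(\varepsilon k\rho^{\,r}).$$

Let $\rho=\rho(k)\to0$. If this quantity stays bounded for some $\varepsilon>0$, then for large $k$ steepest ascent converges to $x^*$ from every point within distance $\rho(k)$, at an exponential rate independent of $k$. Otherwise some $C^r$ program has a second local maximizer within that distance for arbitrarily large $k$.

For the function of [1], the worst-case radius therefore has the exact order

$$k^{-1/2}\quad(r=2),\qquad\qquad(\log k/k)^{1/r}\quad(r\ge3).$$

A radius independent of $k$ is available for every such program if and only if $\varphi'$ is bounded. We also allow $D_4$ to be replaced by growth of any even order $p\le r$.

Section II contains the main results, and Section III evaluates them for particular kernels. Section IV treats nearby multipliers with the same support. The example establishing sharpness is in Section V. Section VI obtains the exact order $k^{-1/(2r-2)}$ for the classical augmented Lagrangian, under ordinary second order sufficiency.

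## II. Results

For $\kappa\ge0$ let

$$E(x)=f(x^*)-L(x,\lambda^*)+\frac\kappa2\sum_{i\in B}\lambda_i^*g_i(x)^2 .$$

Throughout, $p$ is an even integer with $2\le p\le r$. Our hypothesis is

$$H_p:\quad\text{there are }\kappa\ge0,\ c>0\text{ such that }E(x)\ge c\|x-x^*\|^p\text{ near }x^*.$$

We have $E(x^*)=0$ and $\nabla E(x^*)=0$, and $-\nabla^2E(x^*)$ is the Hessian studied in [1], taken at $k=\kappa$. Hence $H_2$ is equivalent to $D_4$. For $p>2$ the Hessian may be singular for every $\kappa$.

In all proofs we take $x^*=0$ and $f(x^*)=0$. The letter $C$ denotes constants independent of $x$, $k$ and the radius $\rho$.

Say that a $C^1$ function $h$ with $h(0)=0$ *has a model of order $r$* if there is a $C^1$ semialgebraic function $\hat h$ such that

$$h-\hat h=o(\|x\|^r),\qquad\nabla h-\nabla\hat h=o(\|x\|^{r-1})\qquad(x\to0).$$

For a $C^r$ function, the Taylor polynomial of degree $r$ is a model.

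The first lemma finds one nearly radial direction in which several functions all behave as if they were homogeneous. It is a simultaneous form of the Bochnak-Łojasiewicz inequality [12]. The use of curve selection and the passage to Taylor polynomials both come from that theory. Inequalities of Łojasiewicz type were applied to augmented Lagrangians in [13].

We use the following standard facts [14]. Sets defined by first order formulas from semialgebraic data are semialgebraic. Each point in the closure of a semialgebraic set is the limit of a semialgebraic arc in the set. A semialgebraic function of $t>0$ has, for small $t$, a convergent expansion in fractional powers, which may be differentiated termwise.

**LEMMA 1.** Let $h_1,\dots,h_N$ have models of order $r$, and let $0<\theta<1$. There is $\alpha>0$ with the following property. For each $\eta>0$, every sufficiently small $x\ne0$ admits a vector $v$ and numbers $a_j\in[\theta,r+2]$ such that

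$$\|v-x\|\le\|x\|^{1+\alpha},\qquad|\langle\nabla h_j(x),v\rangle-a_jh_j(x)|\le\eta\|x\|^r,\quad j=1,\dots,N.$$

**PROOF:** Call $v$ admissible at $x$ if there are $a_j\in[\theta,r+2]$ with

$$|\langle\nabla\hat h_j(x),v\rangle-a_j\hat h_j(x)|\le\|x\|^{r+1}\quad\text{for all }j.$$

Let $e(x)$ be the smaller of $1$ and the infimum of $\|v-x\|/\|x\|$ over admissible $v$. This function is semialgebraic.

We claim that $e(x)\to0$ as $x\to0$. If not, there is a semialgebraic arc $x(t)\to0$ on which $e$ is bounded away from zero. Parametrize it so that $\|x(t)\|=t$, and put $v(t)=tx'(t)$. The expansion of $x(t)$ begins with a linear term, so $v(t)-x(t)=o(t)$.

Let $y_j(t)=\hat h_j(x(t))$. Then $\langle\nabla\hat h_j(x(t)),v(t)\rangle=ty_j'(t)$. Since $y_j(t)=O(t)$, either $y_j$ vanishes for small $t$ or its leading exponent $b$ is at least $1$. If $b\le r+1$, take $a_j=ty_j'/y_j$, which tends to $b$. In the remaining cases $y_j$ and $ty_j'$ are both $o(t^{r+1})$, and we take $a_j=1$. Thus $v(t)$ is admissible for small $t$, a contradiction.

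The semialgebraic function $\sup_{\|x\|=t}e(x)$ therefore tends to zero. So it is less than $t^\alpha$ for some $\alpha>0$ and all small $t$, and an admissible $v$ exists with $\|v-x\|\le\|x\|^{1+\alpha}$. Replacing $\hat h_j$ by $h_j$ introduces an error $o(\|x\|^r)$, because $\|v\|\le2\|x\|$ and $a_j\le r+2$. □

Now put $F(x)=f(x^*)-P(x,k)$ and $w(t)=\varphi(kt)/k-t-\kappa t^2/2$. Both depend on $k$, and

$$F(x)=E(x)+\sum_{i\in B}\lambda_i^*\,w(g_i(x)). \tag{2.1}$$

**LEMMA 2.** Let $K>\kappa$ and $0<\theta<1$. There are $t_0,c_1>0$ such that, for all $k\ge K$ and $|t|\le t_0$,

$$w(t)\ge c_1\min(kt^2,|t|),\qquad tw'(t)\ge\theta w(t),\qquad|w'(t)|\le\varphi'(k|t|).$$

**PROOF:** Put $s=kt$ and $\psi(s)=\varphi(s)-s$. Then

$$kw=\psi(s)-\frac{\kappa}{2k}s^2,\qquad k(tw'-\theta w)=s\psi'(s)-\theta\psi(s)-\Big(1-\frac\theta2\Big)\frac\kappa ks^2 .$$

As $s\to0$, we have $\psi(s)\sim s^2/2$ and $s\psi'(s)-\theta\psi(s)\sim(1-\theta/2)s^2$. Since $\kappa/k\le\kappa/K<1$, the first two inequalities hold for $|s|\le s_0$, with $s_0>0$ independent of $k$.

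For $|s|\ge s_0$, convexity gives $s\psi'(s)\ge\psi(s)\ge c_0|s|$ for some $c_0>0$. Also $(\kappa/k)s^2=\kappa|t||s|$. The two inequalities follow if $\kappa t_0\le(1-\theta)c_0$ and $c_1\le c_0/2$.

In particular $w'(t)=\varphi'(kt)-1-\kappa t$ has the sign of $t$. It lies in $[0,\varphi'(kt)]$ for $t\ge0$, and in $[-1,0]$ for $t\le0$. As $\varphi'(k|t|)\ge1$, the third inequality follows. □

**THEOREM 1.** Let $f,g$ be $C^r$, let $(x^*,\lambda^*)$ satisfy $D_1,D_2,D_3$ and $H_p$, and let $\varphi$ be a kernel. Fix $K>\kappa$, $\sigma\in(0,1)$ and $\varepsilon,M>0$. There is $\rho_0>0$ such that the following hold whenever

$$k\ge K,\qquad0<\rho\le\rho_0,\qquad\rho^{\,r-p}\varphi'(\varepsilon k\rho^{\,r})\le M. \tag{2.2}$$

(a) For $\|x-x^*\|\le2\rho$,

$$\|x-x^*\|\,\|\nabla P(x,k)\|\ \ge\ \sigma\,[f(x^*)-P(x,k)]\ \ge\ \sigma c\,\|x-x^*\|^p .$$

In particular $x^*$ maximizes $P(\cdot,k)$ on this ball and is its only stationary point there.

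(b) Every maximal solution of $\dot x=\nabla P(x,k)$ with $\|x(0)-x^*\|\le\rho$ exists for all $t\ge0$, stays within $2\rho$ of $x^*$, and converges to $x^*$. If $p=2$, then

$$\|x(t)-x^*\|\le4\rho\,\exp(-\sigma^2ct/2).$$

**REMARK:** The active gradients may be dependent, the multiplier need not be unique, and $x(0)$ need not be feasible. Part (b) does not follow from (a) by the usual level set argument. At an infeasible start, $P$ may be far below its values elsewhere on the boundary of the ball.

**PROOF OF THEOREM 1.** (i) *The gradient inequality.* Put $\theta=\sigma^{1/4}$ and $\Lambda=\sum_i\lambda_i^*$. Choose $\eta>0$ with

$$2^r\eta\le\varepsilon\theta(1-\theta),\qquad(1+\Lambda)2^r\eta M\le c\,\theta(1-\theta).$$

Apply Lemma 1 to $E$ and the $g_i$, $i\in B$. Take $\rho_0$ so small that, for $0<\|x\|\le2\rho_0$, that lemma and $H_p$ apply, $\|v\|\le\|x\|/\theta$, and $|g_i(x)|\le t_0$ for $i\in B$. Define

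$$G(x)=E(x)+\sum_{i\in B}\lambda_i^*g_i(x)\,w'(g_i(x)).$$

By Lemma 2, all terms here and in (2.1) are nonnegative, and

$$G\ge\theta F,\qquad F\ge E\ge c\|x\|^p .$$

Fix $x$ with $0<\|x\|\le2\rho$, and let $\delta=\eta\|x\|^r$. Lemma 1 gives

$$\langle\nabla E,v\rangle=a_0E+e_0,\qquad\langle\nabla g_i,v\rangle=a_ig_i+e_i,\qquad|e_0|,|e_i|\le\delta .$$

By (2.2) and the choice of $\eta$,

$$(1+\Lambda)\,\delta\,\varphi'(\varepsilon k\rho^r)\le(1+\Lambda)2^r\eta M\|x\|^p\le\theta(1-\theta)E. \tag{2.3}$$

Call $i\in B$ *small* if $\theta(1-\theta)|g_i|<\delta$. If $i$ is not small, then

$$w'(g_i)(a_ig_i+e_i)\ge\theta^2g_iw'(g_i).$$

If $i$ is small, then $|g_i|\le\varepsilon\rho^r$, and Lemma 2 gives

$$w'(g_i)(a_ig_i+e_i)\ge\theta^2g_iw'(g_i)-\delta\,\varphi'(\varepsilon k\rho^r).$$

Differentiate (2.1) in the direction $v$. The errors, including $e_0$, total at most the left side of (2.3). Hence

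$$\langle\nabla F,v\rangle\ge\theta^2G,\qquad\|x\|\,\|\nabla F\|\ge\theta^3G\ge\sigma F. \tag{2.4}$$

This proves (a).

(ii) *Confinement.* Let $\dot x=-\nabla F(x)$ with $\|x(0)\|\le\rho$. Suppose that $\|x\|$ first equals $2\rho$ at time $T$. Since $\dot F=-\|\nabla F\|^2$, we have $F\ge F(x(T))\ge c\rho^p$ on $[0,T]$, so $x\ne0$ there. By (2.4),

$$\frac{d}{dt}\|x\|=\frac{-\langle\nabla F,v\rangle+\langle\nabla F,v-x\rangle}{\|x\|}\le(2\rho)^\alpha\|\dot x\| .$$

Thus the length $\ell$ of the path on $[0,T]$ satisfies

$$\rho\le(2\rho)^\alpha\ell. \tag{2.5}$$

We show that $\ell\le C\rho\log(1/\rho)$, which contradicts (2.5) when $\rho_0$ is small. Bounding a length by integrating a gradient inequality is Łojasiewicz's device [15].

From (2.4),

$$\|\dot x\|=\frac{-\dot F}{\|\nabla F\|}\le\frac{2\rho}{\sigma}\cdot\frac{-\dot F}{F}. \tag{2.6}$$

So the portion of the path on which $c\rho^p\le F\le2$ has length at most $C\rho\log(1/\rho)$.

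There may also be an initial portion on which $F\ge2$. Reduce $\rho_0$ so that $|f|\le1$ on the ball of radius $2\rho_0$. Such a portion can then occur only if $B\neq\emptyset$. Put $\gamma=\max_{i\in B}g_i$. Reduce $\rho_0$ again so that $\Lambda\varepsilon M\rho_0^p<1$, and so that $|\gamma|\le1$ and $2\Lambda|\gamma|(1+\kappa|\gamma|)\le1$ on that ball.

On the initial portion define $\tau>0$ by

$$\Lambda\varphi(k\tau)/k=F-1 .$$

Since $\varphi'\ge1$ on $[0,\infty)$, $\tau$ is a $C^1$ function of time. Since $F\le1+\Lambda\varphi(k\gamma)/k$, we have $\tau\le\gamma\le1$. Convexity gives

$$\Lambda\tau\varphi'(k\tau)\ge F-1\ge1 .$$

If $\tau\le\varepsilon\rho^r$, the left side would be at most $\Lambda\varepsilon M\rho^p<1$. Therefore $\varepsilon\rho^r<\tau\le1$.

Let $\mu=\min_{i\in B}\lambda_i^*$. Keeping in $G$ only a term with $g_i=\gamma$, we get

$$G\ge\mu\,[\gamma\varphi'(k\gamma)-\gamma(1+\kappa\gamma)]\ge\tfrac12\mu\,\tau\varphi'(k\tau).$$

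Now $\dot F=\Lambda\varphi'(k\tau)\dot\tau$, and $\|\nabla F\|\ge\theta^3G/(2\rho)$ by (2.4). Hence

$$\|\dot x\|=\frac{-\dot F}{\|\nabla F\|}\le\frac{4\Lambda\rho}{\theta^3\mu}\cdot\frac{-\dot\tau}{\tau}.$$

The initial portion thus has length at most $C\rho\log(1/(\varepsilon\rho^r))$. This proves the bound on $\ell$. The path never reaches $\|x\|=2\rho$, and so it exists for all time.

(iii) *Convergence.* By (a), $\dot F\le-\sigma^2F^2/(4\rho^2)$. Whatever its initial value, $F$ therefore satisfies $F(x(t))\le4\rho^2/(\sigma^2t)$, and $x(t)\to0$.

Let $p=2$ and $\nu=\sigma^2c$. Then (a) also gives $\dot F\le-\nu F$, and $F\le4c\rho^2$ at $t=1/\nu$. Hence $\|x(t)\|^2\le4\rho^2e^{1-\nu t}$ for $t\ge1/\nu$. The same bound holds for smaller $t$ because $\|x\|\le2\rho$. Since $2\sqrt e<4$, (b) follows. □

Condition (2.2) is also necessary, in the following sense. Fix $\varphi$, $r$ and $p$. Call a positive function $\rho(k)$, tending to $0$ as $k\to\infty$, *safe* if it has this property: for every $C^r$ program and Kuhn-Tucker pair satisfying $H_p$, and all sufficiently large $k$, the point $x^*$ is the only local maximizer of $P(\cdot,k)$ within distance $\rho(k)$.

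**THEOREM 2.** The function $\rho(k)$ is safe if and only if

$$\limsup_{k\to\infty}\ \rho(k)^{r-p}\,\varphi'\big(\varepsilon k\rho(k)^r\big)<\infty\quad\text{for some }\varepsilon>0. \tag{2.7}$$

Moreover, if $\varphi'$ is unbounded, there is a $C^\infty$ program satisfying $D_1$ through $D_4$ for which $P(\cdot,k_j)$ has local maximizers $x_j\ne x^*$, with $k_j\to\infty$ and $x_j\to x^*$.

Sufficiency is contained in Theorem 1. The other assertions are proved in Section V.

## III. Discussion

For three familiar kernels, the safe radii are exactly the following. Here $s_+=\max(s,0)$.

| Kernel $\varphi(s)$ | $r=p$ | $r>p$ |
|---|---|---|
| $e^s-1$ | $O(k^{-1/r})$ | $O((\log k/k)^{1/r})$ |
| $\frac12[(1+s)_+^2-1]$ | $O(k^{-1/r})$ | $O(k^{-1/(2r-p)})$ |
| $\log\frac12(1+e^{2s})$ | all | all |

If $r=p$ and $\varphi'$ is unbounded, (2.7) says that $k\rho^r$ is bounded. For the second kernel it says that $k\rho^{2r-p}$ is bounded. For the third, $\varphi'<2$.

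For the exponential with $r>p$, (2.7) reads

$$\varepsilon k\rho^r\le C+(r-p)\log(1/\rho).$$

When $k\rho^r\ge1$ we have $\log(1/\rho)\le(\log k)/r$, so this forces $k\rho^r=O(\log k)$. Conversely, if $k\rho^r\le A\log k$, then $\rho^{r-p}e^{\varepsilon k\rho^r}\le\rho^{r-p}k^{\varepsilon A}$, which tends to zero for small $\varepsilon$. In particular, for a $C^\infty$ program satisfying $D_1$ through $D_4$ and any $a>0$, the function of [1] attracts a ball of radius $k^{-a}$ once $k$ is large.

If $\varphi'$ is bounded, (2.2) allows the same $\rho$ for all $k\ge K$. Thus the third kernel, a rescaling of Polyak's log-sigmoid [16], gives a fixed ball of attraction for every $C^2$ program satisfying $D_1$ through $D_4$. By Theorem 2, no kernel of unbounded slope does so. All three kernels give the same Hessian at $x^*$, so that Hessian cannot distinguish them.

To see why a modified direction $v$ is needed, maximize $y-2x^2$ subject to $y-x^2\le0$. The solution is the origin, $\lambda^*=1$, and $D_4$ holds. With the exponential kernel, $P_{xx}=2e^{ky}-4$ on the $y$-axis, so concavity fails for $y>(\log2)/k$. On the parabola $y=3x^2/2$,

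$$xP_x+yP_y=\tfrac12x^2\big(e^{kx^2/2}-5\big).$$

Already at distance of order $k^{-1/2}$, therefore, moving straight toward the solution can lower $P$.

The radii in the table are worst-case orders, and a particular program may do better. The proof does not compute $\rho_0$.

## IV. Duality

Let $P(x,k,\lambda)$ denote (1.1) with $\lambda_i$ in place of $\lambda_i^*$, where $\lambda_i=0$ for $i\notin B$. Following [1], define the local dual function

$$\Psi(\lambda)=\max_{\|x-x^*\|\le2\rho}P(x,k,\lambda).$$

Its evaluation is a nonconcave maximization. Near $\lambda^*$, however, any stationary point in the ball gives nearly the right value.

**THEOREM 3.** In the setting of Theorem 1 there are $\beta,C>0$ with the following property. Let (2.2) hold, let $\lambda$ vanish outside $B$, and suppose $d=\|\lambda-\lambda^*\|\le\beta$. Then $0\le\Psi(\lambda)-f(x^*)\le Cd^2/k$. Every stationary point $x$ of $P(\cdot,k,\lambda)$ with $\|x-x^*\|\le2\rho$ satisfies

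$$\|x-x^*\|^p\le Cd^2/k,\qquad0\le\Psi(\lambda)-P(x,k,\lambda)\le Cd^2/k .$$

**PROOF:** Use the notation of step (i) above. Until $\beta$ is fixed, $C$ is independent of $\beta$. For $d\le\beta$,

$$d|t|\le\beta\min(kt^2,|t|)+d^2/(4\beta k).$$

Lemma 2 therefore gives

$$d\sum_{i\in B}|g_i|\le C\beta F+Cd^2/(\beta k). \tag{4.1}$$

If $i$ is small, then $|\langle\nabla g_i,v\rangle|\le C\delta$, and (2.3) gives $\varphi'(kg_i)|\langle\nabla g_i,v\rangle|\le CE$. Otherwise $|\langle\nabla g_i,v\rangle|\le(r+3)|g_i|$, while $\varphi'(kg_i)\le|w'(g_i)|+C$. With (4.1) and $F\le G/\theta$, these bounds yield

$$|\langle\nabla P(x,k,\lambda)-\nabla P(x,k),v\rangle|\le Cd\Big(G+\sum_{i\in B}|g_i|\Big)\le C\beta G+\frac{Cd^2}{\beta k}.$$

Likewise $|\varphi(kt)/k|\le w(t)+C|t|$ for $|t|\le t_0$, so

$$|P(x,k,\lambda)-P(x,k)|\le C\beta F+Cd^2/(\beta k).$$

Fix $\beta$ with $C\beta\le\theta^2/2$ in both estimates. At a stationary point $x\ne0$, the first estimate and (2.4) give $G\le Cd^2/k$. Hence $c\|x\|^p\le F\le Cd^2/k$, which also holds at $x=0$. The second estimate gives, throughout the ball,

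$$-\tfrac32F-Cd^2/k\le P(x,k,\lambda)\le-\tfrac12F+Cd^2/k .$$

Since $P(0,k,\lambda)=0$, all the assertions follow. □

## V. Example

The construction below is a quantitative relative of Robinson's oscillating constraint [10].

Let $b\ge0$ be a $C^\infty$ function supported in $[1/2,1]$, with $b(3/4)=1$. Given positive numbers $h_j$ and $\rho_j$ with $\rho_{j+1}<\rho_j/2$, consider the program in one variable

$$\text{maximize }-x^p\quad\text{subject to}\quad g(x)=\sum_jh_j\,b(x/\rho_j)\le0. \tag{5.1}$$

The summands have disjoint supports, and the $l$-th derivative of the $j$-th is $O(h_j\rho_j^{-l})$. If $h_j=o(\rho_j^r)$, then $g$ is $C^r$ and its derivatives through order $r$ vanish at $0$.

The unique global solution is $x^*=0$, and $\lambda^*=1$ is a strictly complementary multiplier. Since $g\ge0$, condition $H_p$ holds with $\kappa=0$ and $c=1$. The feasible set contains $(-\infty,0]$ and every $\rho_j$. Its tangent cone at $0$ is thus $R$, which is also the linearizing cone. So the weak constraint qualification assumed in [1] holds too.

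Here $P(x,k)=-x^p-\varphi(kg(x))/k\le-x^p$, with equality at $x=\rho_j$. Suppose that

$$\varphi(kh_j)/k\ge\rho_j^p. \tag{5.2}$$

Then $P(3\rho_j/4,k)<P(\rho_j,k)$, and $P(x,k)<P(\rho_j,k)$ for $x>\rho_j$. The maximum of $P(\cdot,k)$ over $[3\rho_j/4,\infty)$ is therefore attained in $(3\rho_j/4,\rho_j]$. It is an unconstrained local maximum.

**PROOF OF THEOREM 2.** Suppose that (2.7) fails. Using $\varepsilon=1/j$, choose $k_j\to\infty$ so that the numbers $\rho_j=\rho(k_j)$ satisfy

$$\rho_{j+1}<\rho_j/2,\qquad\rho_j^{\,r-p}\varphi'(k_j\rho_j^r/j)\ge j .$$

Put $h_j=2\rho_j^r/j$, which is $o(\rho_j^r)$. Convexity gives $\varphi(2s)\ge s\varphi'(s)$ for $s\ge0$. Hence

$$\varphi(k_jh_j)/k_j\ge(\rho_j^r/j)\,\varphi'(k_j\rho_j^r/j)\ge\rho_j^p .$$

Thus (5.2) holds at $k=k_j$, and $\rho(k)$ is not safe.

For the last assertion take $p=2$, $\rho_j=3^{-j}$ and $h_j=3^{-j^2}$. Then $g$ is $C^\infty$. If $\varphi'$ is unbounded, then $\varphi(s)/s\to\infty$ as $s\to\infty$. For each $j$, (5.2) therefore holds for all large $k$. □

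The vanishing of $\nabla g(0)$ is inessential. Introduce a variable $y$ and use the constraints $g(x)+y\le0$ and $g(x)-y\le0$, each with multiplier $1/2$. By convexity of $\varphi$, the new extended Lagrangian is maximized in $y$ at $y=0$, where it equals the old one. The same local maximizers persist.

## VI. Application

The function (1.1) ignores active constraints with zero multipliers, which is why $D_4$ involves a whole subspace. The classical augmented Lagrangian [3] retains them:

$$Q(x,k)=f(x)-\frac1{2k}\sum_{i=1}^m\big[(\lambda_i^*+kg_i(x))_+^2-(\lambda_i^*)^2\big].$$

For this function we need only the following assumptions.

$A_1$: $f$ and $g$ are $C^r$, $r\ge2$, and $(x^*,\lambda^*)$ satisfies $D_1,D_2,D_3$.

$A_2$: $z^T\nabla^2L(x^*,\lambda^*)z<0$ for every $z\ne0$ such that $\langle\nabla g_i(x^*),z\rangle=0$ for $i\in B$ and $\langle\nabla g_i(x^*),z\rangle\le0$ for $i\in I\setminus B$.

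**THEOREM 4.** Under $A_1$ and $A_2$ there are $K,c>0$ with the following property. For each $\sigma\in(0,1)$ and $M>0$ there is $\rho_0>0$ such that (a) and (b) of Theorem 1 hold for $Q$, with $p=2$, whenever

$$k\ge K,\qquad0<\rho\le\rho_0,\qquad k\rho^{2r-2}\le M .$$

Conversely, suppose $\rho(k)\to0$ and $\limsup k\rho(k)^{2r-2}=\infty$. Then for some program satisfying $A_1$ and $A_2$, the function $Q(\cdot,k)$ has a second local maximizer within $\rho(k)$ of $x^*$ for arbitrarily large $k$.

**PROOF:** Redefine

$$E(x)=-L(x,\lambda^*)+\frac\kappa2\Big[\sum_{i\in B}g_i(x)^2+\sum_{i\in I\setminus B}g_i(x)_+^2\Big].$$

Then $2E(x)=-x^T\nabla^2L(0,\lambda^*)x+\kappa q(x)+o(\|x\|^2)$, where $q\ge0$ is the bracket with each $g_i$ linearized. By $A_2$, the first term is positive at every unit vector where $q=0$. Compactness of the unit sphere gives $\kappa,c>0$ with $E\ge c\|x\|^2$ near $0$. Fix $K>\kappa$.

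The function $E$ is a semialgebraic function of $(f,g)$ with Lipschitz gradient. Substituting the Taylor polynomials of $f$ and $g$ therefore gives a model of order $r$. So Lemma 1 applies to $E$ and the $g_i$, $i\in I$.

Inactive constraints contribute nothing to $Q$ on a fixed neighborhood of $0$. There $F=-Q$ equals $E+\sum_{i\in I}u_i(g_i)$, where

$$u_i(t)=(\lambda_i^*)^2\,w(t/\lambda_i^*)\quad(i\in B),\qquad u_i(t)=\tfrac12(k-\kappa)t_+^2\quad(i\in I\setminus B),$$

and $w$ is formed from the kernel $\frac12[(1+s)_+^2-1]$. By Lemma 2, for $|t|$ small independently of $k\ge K$,

$$tu_i'(t)\ge\theta u_i(t)\ge0,\qquad|u_i'(t)|\le\lambda_i^*+k|t| .$$

Repeat step (i) of the proof of Theorem 1 with $\varepsilon=1$, with $I$ in place of $B$, and with $u_i$ in place of $\lambda_i^*w$. For $\rho\le1$ the total error is at most

$$\delta(1+\Lambda+mk\rho^r)\le2^r\eta(1+\Lambda+mM)\|x\|^2 .$$

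For small $\eta$ this is at most $\theta(1-\theta)E$. Hence (2.4) and (a) hold.

In step (ii), we now have $F(x(0))\le C(\rho+k\rho^2)\le C\rho^{-2r}$. Integrating (2.6) over all of $[0,T]$ gives $\ell\le C\rho\log(1/\rho)$, which again contradicts (2.5). Step (iii) is unchanged, and (b) follows.

Finally, in (5.1) there is one constraint and $\lambda^*=1$. There $Q$ coincides with (1.1) for the kernel $\frac12[(1+s)_+^2-1]$. The converse follows from the construction in Section V with $p=2$. □

## Abstract

Gould and Howe proved that, under a second order condition, a solution of a nonconcave program is an isolated local maximizer of an exponential Lagrangian with the exact multiplier and a large parameter $k$. For $C^r$ programs under the same condition, with no constraint qualification, we find the exact worst-case order of the radius of isolation. It is $k^{-1/2}$ for $r=2$ and $(\log k/k)^{1/r}$ for $r\ge3$. For large $k$, steepest ascent converges to the solution from the whole ball, at a rate independent of $k$. These results follow from a necessary and sufficient criterion for finite, convex, nondecreasing $C^1$ kernels with unit slope and curvature at zero, and for growth of any even order $p\le r$. For the classical augmented Lagrangian, under ordinary second order sufficiency, the exact order is $k^{-1/(2r-2)}$.
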